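\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

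\begin{document}
\title{Effective Dynamics and Limit Laws for Tikhonov-Regularized Stochastic Subgradient Flows of Convex Semialgebraic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic subgradient flow of a convex function $F$ on $\R^d$ when the noise vanishes too slowly to be square-integrable. The function attains its minimum and its domain has non-empty interior. The diffusion matrix is bounded and Lipschitz, and it may be anisotropic and degenerate. For semialgebraic $F$, we prove that the small-noise limit exists on the slow time scale, with no smoothness or non-degeneracy assumption. The limit is a stochastic differential inclusion on the whole set of minimizers, boundary included, with a drift created by the noise. For a constant diffusion matrix, this drift is given by a maximal monotone operator. It need not be a subdifferential, yet it satisfies the barrier inequality of interior-point theory with an explicit parameter. We then add a Tikhonov term whose coefficient is asymptotically a positive multiple of the noise variance. If the diffusion matrix is constant and the reciprocal of the variance is Lipschitz in time, the trajectory converges in law. The limit is a Gaussian law on the minimizers weighted by flatness when the noise is isotropic, and a point of a central path when the noise is normal to the minimizers. For general convex $F$ the small-noise limit exists along subsequences, and a planar example shows that convergence in law can fail.
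\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Consider the minimization of $F:\R^d\to\R\cup\{+\infty\}$ under the standing assumption
\begin{equation}\label{H0}\tag{$\mathrm H_0$}
\begin{cases}
F\text{ is proper, lsc and convex, and }\dom F\text{ has non-empty interior};\\
\cS:=\operatorname{argmin}F\neq\emptyset,\text{ and (as a normalization) }\min F=0.
\end{cases}
\end{equation}
Let $x^\star$ be the point of $\cS$ of minimum norm. A noisy subgradient method with Tikhonov regularization is modeled by
\begin{equation}\label{TA}\tag{$\mathrm{SDI\text{-}TA}$}
dX(t)\in-\partial F(X(t))\,dt-\varepsilon(t)X(t)\,dt+\sqrt{\eta(t)}\,\sigma(X(t))\,dW(t),\qquad t\ge t_0 .
\end{equation}
Here $W$ is an $m$-dimensional Brownian motion, the parameter $\varepsilon(t)\geq 0$ and the variance $\eta(t)>0$ tend to zero, and
\begin{equation}\label{H}\tag{$\mathrm H$}
\sigma:\R^d\to\R^{d\times m}\text{ is bounded and $L_0$-Lipschitz for the Frobenius norm.}
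\end{equation}

Without noise, $X(t)\to x^\star$ whenever $\int^\infty\varepsilon=+\infty$ \cite{CPS}. Maulen-Soto, Fadili and Attouch \cite{MFA} proved that this selection survives square-integrable noise, $\int^\infty\eta<+\infty$, for a suitable tuning of $\varepsilon$. We ask what is selected when the noise is strong enough to compete with the regularization, that is, when $\eta$ and $\varepsilon$ are of the same order.

In the slow time $\int^t\eta$, this is a question about the limit $\eta\to0$ in
\begin{equation}\label{SDI}\tag{$\mathrm{SDI}_\eta$}
dX\in-\eta^{-1}\partial F(X)\,dt+b(X)\,dt+\sigma(X)\,dW,
\end{equation}
with $b(x)=-\kappa x$ and $\kappa=\lim\varepsilon/\eta$. Since $F/\eta$ increases to the indicator function of $\cS$, one might expect a diffusion reflected in $\cS$. This is false in general. The process oscillates rapidly across $\cS$, and the oscillations exert a force of order one along $\cS$. For a non-smooth or degenerate $F$ they involve several time scales. For anisotropic noise their stationary law has no explicit form, and for degenerate noise it need not be unique.

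\subsection{Contributions}

Let $P$ be the orthogonal projection onto the subspace parallel to $\aff\cS$. We show that the limit of \eqref{SDI} is
\begin{equation}\label{EFF}\tag{$\mathrm{SDI}_0$}
dY\in-B(Y)\,dt+Pb(Y)\,dt+P\sigma(Y)\,dW,\qquad Y(t)\in\cS,
\end{equation}
for an operator $B$ that does not depend on $b$. All results are finite-dimensional and assume \eqref{H0} and \eqref{H}.

\begin{itemize}
\item \emph{Effective dynamics} (Theorem~\ref{thm:main}). For semialgebraic $F$, the solutions of \eqref{SDI} started in $\cS$ converge in mean square to those of \eqref{EFF}. For every convex $F$ the same holds along subsequences.
\item \emph{Barrier structure} (Theorem~\ref{thm:barrier}). For semialgebraic $F$ and constant $\sigma$, the operator $B$ is maximal monotone and satisfies $\ip{B(x)}{e}^2\le\nu\ip{\nabla B(x)e}{e}$ wherever it is differentiable. Under a H\"olderian error bound of exponent $p$, we have $\nu\le\frac12(1-\frac1p)|(I-P)\sigma|^2$. In general $B$ is not a subdifferential (Example~\ref{ex:sdp}).
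\item \emph{Limit law} (Theorem~\ref{thm:tik}). For semialgebraic $F$, constant $\sigma$, Lipschitz $1/\eta$ and $\varepsilon/\eta\to\kappa\in\,]0,+\infty[$, the solution of \eqref{TA} converges in law; see Table~\ref{tab}. Under additional conditions, the theorem also covers state-dependent noise and the unregularized flow. It fails for some convex functions that are not semialgebraic (Proposition~\ref{prop:counter}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}\hline
\textbf{Constant matrix $\sigma$}&\textbf{Limit of $X(t)$}\\\hline
Arbitrary&The invariant law of \eqref{EFF} with $b(x)=-\kappa x$\\\hline
$\sigma=I$&The law on $\cS$ with density proportional to $v(x)e^{-\kappa|x|^2}$\\\hline
$P\sigma=0$&The point $x_\kappa$ such that $0\in B(x_\kappa)+\kappa Px_\kappa$\\\hline
\end{tabular}
\caption{Limits for semialgebraic $F$, Lipschitz $1/\eta$ and $\varepsilon/\eta\to\kappa\in\,]0,+\infty[$. The weight $v$, defined in \eqref{eq:v}, measures the flatness of $F$ across $\cS$.}\label{tab}
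\end{table}

\subsection{Relation to prior work}

Our starting point is \cite{MFA}, which works in Hilbert spaces. Garrido, P\'erez-Aros and Staudigl \cite{GPS} extend its convergence theory to maximal monotone operators on $\R^d$ under decay assumptions on the noise. The convergence theorems of these papers reproduce the deterministic behavior. In our regime the noise changes the limit.

The classical result on \eqref{SDI} is due to Katzenberger \cite{Kat}. Li, Wang and Arora \cite{LWA} used it to describe the implicit bias of stochastic gradient descent. It does not need convexity. It does need a smooth drift and a manifold of minimizers with a non-degenerate normal Hessian, and it describes the process up to its exit from a compact part of that manifold. For convex semialgebraic objectives, Theorem~\ref{thm:main} removes these three restrictions.

For $\sigma=I$ the dynamic is reversible, and more is known. Limits of Gibbs measures go back to Hwang \cite{Hwang}. Ambrosio, Savar\'e and Zambotti \cite{ASZ} proved that reversible diffusions are stable under convergence of their log-concave invariant measures, and the isotropic case of our results can also be approached by their method. Larsson \cite{Lar} studies Langevin dynamics along the zero set of a real-analytic, not necessarily convex, potential. He notes that his methods do not immediately extend to noise models that give non-symmetric diffusions. Our main contribution is this non-reversible case, for convex objectives.

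We replace reversibility and mixing estimates by monotonicity and an induction on the number of scales. The comparison with frozen dynamics is in the spirit of the perturbed test functions of Evans \cite{Evans}. Lemma~\ref{lem:mid} is an asymptotic form of the midpoint argument of the multivalued Skorokhod problem \cite{Cepa}. The normal form in Proposition~\ref{prop:profile}(ii) is an analogue of that of Schulz \cite{Schulz} for smooth convex functions of finite type.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the notation and states the results we quote. Section~\ref{sec:eff} constructs the effective dynamics, and Section~\ref{sec:barrier} describes its drift. Section~\ref{sec:tik} treats the long-time behavior of \eqref{TA}. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for Euclidean and Frobenius norms. The letters $c,C$ denote positive constants that may change from line to line. For a path on $[0,\tau]$, $\osc(x,h)=\sup_{|t-s|\le h}|x(t)-x(s)|$, and $\|K\|$ is the total variation of $K$. We put $E_0=\operatorname{ran}P$, $N=E_0^\perp$ and $\sigma_\perp=(I-P)\sigma$. Operators from $\aff\cS$ to $E_0$ are regarded as operators on $E_0$ by translation.

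\subsection{Deterministic results}

We use the following facts; see \cite[Theorems 7.6, 7.17 and Chapter 12, in particular Theorem 12.67]{RW}.

\begin{itemize}
\item[(F1)] Every sequence of convex functions has an epi-convergent subsequence, with an lsc convex limit. Let $U$ be lsc and convex, with a domain of non-empty interior. Then convex functions $U_n$ epi-converge to $U$ if and only if they converge to $U$ on a dense set. In that case they converge uniformly, to $U$ or to $+\infty$, on compact sets that avoid the boundary of $\dom U$.
\item[(F2)] Let $O$ be open and convex, and let $A_0$ be monotone with a domain that is a dense subset of $O$. Then $A_0$ has a unique maximal monotone extension $A$ with $O\subset\dom A\subset\overline O$. It is locally bounded and almost everywhere single-valued on $O$. Moreover $A(x)$ is the closure of $\operatorname{conv}\overline{A_0}(x)+N_{\overline O}(x)$, where $\overline{A_0}$ is the graph closure and $N_{\overline O}$ is the normal cone.
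\end{itemize}
We also recall that a semialgebraic function of $\eta>0$ has a limit in $[-\infty,+\infty]$ as $\eta\to0$. If it is positive and finite, it is equivalent to $c\eta^q$ for some rational $q$.

\subsection{Stochastic differential inclusions}

The following theory is in \cite{Cepa} and \cite[Chapter 4]{PR}. Let $A$ be maximal monotone, with a domain of non-empty interior. For Lipschitz coefficients, possibly time-dependent, and an initial point in $\overline{\dom A}$, the inclusion $dX\in-A(X)dt+b\,dt+\sigma\,dW$ has a unique strong solution. This is a continuous adapted pair $(X,K)$ such that $X\in\overline{\dom A}$, $K$ has locally bounded variation, $dX=-dK+b\,dt+\sigma\,dW$, and
\[
\ip{X-w}{dK-\xi\,dt}\ge0\qquad\text{whenever }\xi\in A(w).
\]
For a deterministic initial point, $\sup|X|$ and $\|K\|$ have moments of all orders on bounded intervals. Two solutions satisfy $\ip{X-X'}{dK-dK'}\ge0$, so that
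\begin{equation}\label{eq:stab}
\EE\sup_{t\le\tau}|X_x(t)-X_{x'}(t)|^2\le C_\tau|x-x'|^2,\qquad\text{with $C_\tau$ independent of $A$.}
\end{equation}

If $A=\partial\Phi$, then $\ip{X-Z}{dK}\ge(\Phi(X)-\Phi(Z))\,dt$ for every continuous path $Z$. If $\Phi$ is finite, then $dK=a\,dt$ with $a\in\partial\Phi(X)$. For an initial point in $\dom\Phi$, the solutions associated with the Moreau envelopes of $\Phi$ converge to $X$ in $L^2(\Omega;C([0,\tau]))$. By this approximation, when $b=0$ and $\sigma=I$, the measure $e^{-2\Phi}dx$ is invariant if it is finite.

\section{Effective dynamics on the set of minimizers}\label{sec:eff}

\begin{theorem}\label{thm:main}
Assume \eqref{H0} and \eqref{H}.
\begin{itemize}
\item[(i)] For every sequence $\eta_n\to0$ there are a subsequence and an operator $B:\aff\cS\rightrightarrows E_0$ with the following properties. The operator $B+\frac12L_0^2P$ is maximal monotone, and $\ri\cS\subset\dom B\subset\cS$. For every Lipschitz $b$ and all $\tau,R>0$, the solutions $X^\eta_x$ of \eqref{SDI} and $Y_x$ of \eqref{EFF} started at $x$ satisfy, along the subsequence,
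\begin{equation}\label{eq:conv}
\sup_{x\in\cS,\,|x|\le R}\ \EE\sup_{t\le\tau}|X^\eta_x(t)-Y_x(t)|^2\longrightarrow0 .
\end{equation}
\item[(ii)] If $F$ is semialgebraic, then $B$ depends only on $F$ and $\sigma_\perp$, and \eqref{eq:conv} holds as $\eta\to0$.
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. After a translation, we assume that $0\in\ri\cS$.

\subsection{The normal profile}

We begin with an abstract setting. Let $E_0\oplus E_1\oplus\dots\oplus E_r$ be an orthogonal sum, with $r\geq 0$. Its points are written $z=(x,y)$, where $x\in E_0$ and $y=(y_1,\dots,y_r)$. Let $U\ge0$ be lsc and convex, with $\cU:=\operatorname{int}\dom U\ne\emptyset$. Let $O$ be the projection of $\cU$ on $E_0$, an open convex set.

\begin{definition}
An \emph{approximation} of $U$ is a sequence of convex functions $U_n\ge0$ and of positive scales $\ell_j=\ell_{n,j}$, $1\le j\le r$, such that:
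\begin{itemize}
\item[(P1)] $U_n$ epi-converges to $U$;
\item[(P2)] $U_n(x,y)\ge c|y|-C(1+|x|)$, with constants independent of $n$;
\item[(P3)] $\ell_1\to0$ and $\ell_{j+1}/\ell_j\to0$.
\end{itemize}
It is \emph{finite} if $U_n(x,y)<+\infty$ whenever $x\in O$. We write $|y|_n^2=\sum_j\ell_j^2|y_j|^2$.
\end{definition}

\begin{proposition}\label{prop:profile}
Assume \eqref{H0} and let $\eta_n\to0$.
\begin{itemize}
\item[(i)] Along a subsequence, there are an orthogonal decomposition $N=E_1\oplus\dots\oplus E_r$, scales $\ell_j$ and orthogonal maps $R_n\to I$ of $N$ such that
\begin{equation}\label{eq:Un}
U_n(x,y)=\eta_n^{-1}F\Big(x+R_n\sum_j\ell_jy_j\Big)
\end{equation}
defines an approximation of some function $U$, with $O=\ri\cS$.
\item[(ii)] If $F$ is semialgebraic, no extraction is needed, and the decomposition and $U$ do not depend on $(\eta_n)$. One can take $R_n=I$ and $\ell_j=\eta_n^{q_j}$, for fixed rationals $0<q_1<\dots<q_r\le1$. With $D_sy=(s^{q_j}y_j)_j$,
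\begin{equation}\label{eq:hom}
U(x,D_sy)=sU(x,y),\qquad s>0 .
\end{equation}
\end{itemize}
\end{proposition}

We call $U$ the \emph{normal profile} of $F$.

\begin{proof}
Let $C_\eta=\{y\in N:F(y)\le\eta\}$. Since $\cS\cap N=\{0\}$, these convex sets are compact and decrease to $\{0\}$. Since $0\in\ri\cS$, some convex combination of an interior point of $\dom F$ and a point of $\cS$ is an interior point of $\dom F$ lying in $N$. Hence $C_\eta$ has non-empty interior in $N$. Convexity also gives
\begin{equation}\label{eq:nest}
C_\eta\subset C_{s\eta}\subset sC_\eta,\qquad s\ge1 .
\end{equation}

(i) Consider the John ellipsoid of $C_{\eta_n}$, with its semi-axes in decreasing order. Extract a subsequence along which the directions of the axes and the ratios of consecutive semi-axes converge. Group consecutive axes whose limiting ratio is positive. Let $E_j$ be spanned by the limiting directions of the $j$-th group, and let $\ell_j$ be its largest semi-axis. Let $R_n$ map the limiting directions to the actual ones.

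Then (P3) holds. The sets $\{y:U_n(0,y)\le1\}$ contain $0$, have bounded diameters and contain balls of a fixed radius. After a further extraction they contain a fixed ball, and $U_n$ epi-converges to some $U$. This function is at most $1$ on that ball and vanishes on $\cS\times\{0\}$, so $\cU\ne\emptyset$. If $U(x,y)<+\infty$, then $F$ tends to $0$ along a sequence converging to $x$, so $x\in\cS$. Thus $\dom U$ projects onto $\cS$, and $O=\ri\cS$.

To prove (P2), choose $R$ such that $U_n(0,y)>1$ for $|y|=R$ and all $n$. Then $U_n(0,y)\ge|y|/R-1$. Let $\cS$ contain the closed ball of radius $\rho$ about $0$ in $E_0$. For $x\neq0$ put $\theta=\rho/(\rho+|x|)$. Then $(0,\theta y)$ is a convex combination of $(x,y)$, with weight $\theta$, and of $(-\rho x/|x|,0)$. Therefore
\[
U_n(x,y)\ge\theta^{-1}U_n(0,\theta y)\ge|y|/R-1-|x|/\rho .
\]

(ii) The formula $p_\eta(\xi)=\max_{y\in C_\eta}|\ip\xi y|$ defines a norm on $N$. For $\xi\ne0$ we have $p_\eta(\xi)\sim c(\xi)\eta^{q(\xi)}$. Here $q(\xi)>0$ because $C_\eta$ shrinks to $\{0\}$, and $q(\xi)\le1$ by \eqref{eq:nest}. By the triangle inequality, the sets $\{q\ge s\}\cup\{0\}$ are subspaces. So $q$ takes finitely many values $q_1<\dots<q_r$, and there is an orthogonal decomposition of $N$ with $q=q_j$ on $E_j\setminus\{0\}$.

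The limit $p(\xi)=\lim_{\eta\to0}p_\eta(D_\eta^{-1}\xi)$ exists and is a finite seminorm, positive on each $E_j\setminus\{0\}$. By \eqref{eq:nest}, $p(\xi)\le p(D_s\xi)\le sp(\xi)$ for $s\ge1$. The kernel of $p$ is thus invariant under $D_2$, so it is spanned by vectors that lie in the spaces $E_j$. It is therefore trivial. Consequently the sets $D_\eta^{-1}C_\eta$ are uniformly bounded as $\eta\to0$, and their Hausdorff cluster sets, which contain $0$, have non-empty interior.

The functions $\eta^{-1}F(x+D_\eta y)$ have a pointwise limit in $[0,+\infty]$, by semialgebraicity. This limit is convex, vanishes on $\cS\times\{0\}$, is at most $1$ on a ball of $N$, and satisfies \eqref{eq:hom}. Let $U$ be its lsc hull. Then (P1) follows from (F1), and the other assertions follow as in (i).
\end{proof}

\subsection{Frozen dynamics}

We return to the abstract setting and fix a finite approximation. All estimates are for large $n$, and we often omit the index $n$. If $\bar z\in\cU$, the $U_n$ are uniformly bounded on a ball of some radius $\rho$ about $\bar z$. Hence
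\begin{equation}\label{eq:int}
\ip a{z-\bar z}\ge U_n(z)+\rho|a|-C\qquad\text{for }a\in\partial U_n(z).
\end{equation}

A \emph{motion} is a continuous adapted process $z=(x,y)$, together with a progressively measurable force $a=(a_0,a_1,\dots,a_r)\in\partial U_n(z)$, such that
\begin{equation}\label{eq:fast}
\ell_j^2\,dy_j=-a_j\,dt+\ell_j(b_j\,dt+\Sigma_j\,dW),\qquad1\le j\le r .
\end{equation}
Here $b$ and $\Sigma$ are progressively measurable and $\Sigma$ is bounded. We write $a_\perp=(a_j)_{j\ge1}$ and $\Sigma_\perp=(\Sigma_j)_{j\ge1}$.

For $w\in O$ and a constant matrix $\varsigma=(\varsigma_j)_{j\geq1}$, the motion \emph{frozen at $(w,\varsigma)$} has $x\equiv w$, $b=0$ and $\Sigma_\perp=\varsigma$. In the variables $\ell_jy_j$, this is the stochastic subgradient flow of a finite convex function, so $y$ and $a_\perp$ are well defined. Since $U_n$ is continuous near $(w,y)$, each subgradient of $U_n(w,\cdot)$ extends to a subgradient of $U_n$. We take for $a_0$ the extension of least norm. Unless stated otherwise, a frozen motion starts from a point $y^0$, independent of $n$, with $(w,y^0)\in\cU$. Its mean tangential force is
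\[
B_n^h(w,\varsigma)=\frac1h\,\EE\int_0^ha_0(t)\,dt .
\]

\begin{lemma}\label{lem:frozen}
A frozen motion satisfies, with $C$ independent of $n$ and $h$,
\[
\sup_{t\ge0}\EE|y(t)|_n^2\le C\ell_1^2,\qquad\Big\|\int_0^h|a|\,dt\Big\|_{L^2(\Omega)}\le C(h+\ell_1^2).
\]
(If $r=0$, put $\ell_1=0$.)
\end{lemma}

\begin{proof}
It\^o's formula and \eqref{eq:int} with $\bar z=(w,y^0)$ give
\[
\tfrac12d|y-y^0|_n^2+(U_n(z)+\rho|a|)\,dt\le C\,dt+dM,\qquad d\langle M\rangle\le C|y-y^0|_n^2\,dt .
\]
By (P2), the process $\ell_1^{-2}|y(\ell_1^2t)-y^0|_n^2$ satisfies the assumptions of Lemma~\ref{lem:lyap}, uniformly in $n$. This proves the first bound. It follows that $\EE M_h^2\le C\ell_1^2h$, and integration over $[0,h]$ gives the second bound.
\end{proof}

Let $(x,y,a)$ be a motion, and let $(w,\bar y,\bar a)$ be frozen at $(w,\varsigma)$ and driven by the same $W$. Monotonicity of $\partial U_n$ gives $\ip{a_0-\bar a_0}{x-w}\ge-\ip{a_\perp-\bar a_\perp}{y-\bar y}$. It\^o's formula for $|y-\bar y|_n^2$ then yields, for $G\in\cF_s$,
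\begin{multline}\label{eq:compare}
\EE\Big[\ind_G\int_s^{s+h}\ip{a_0-\bar a_0}{x-w}\,dt\Big]\\
\ge-\EE\Big[\ind_G\Big(\tfrac12|y(s)-\bar y(s)|_n^2+\int_s^{s+h}\big(|b|\,|y-\bar y|_n+\tfrac12|\Sigma_\perp-\varsigma|^2\big)dt\Big)\Big].
\end{multline}
The necessary moments are finite in each use below.

\begin{definition}
$\cC(w,\varsigma)$ is the set of all cluster points of the sequences $(B_n^h(w,\varsigma))_n$, over all finite approximations of $U$, all starting points $y^0$ and all $h>0$.
\end{definition}

This set depends only on $U$ and on the decomposition. By Lemma~\ref{lem:frozen}, it is non-empty. If it is a singleton, then every one of these sequences converges to its element.

\subsection{Asymptotic monotonicity}

\begin{definition}
Let $\cD$ be dense in $O$ and let $\beta:\cD\to E_0$ be monotone. A sequence $(x_n,K_n)$ of continuous adapted processes on $[0,\tau]$ \emph{follows $\beta$} if the next two conditions hold.
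\begin{itemize}
\item[(A1)] $\EE(\sup|x_n|^4+\|K_n\|^2)$ is bounded, $\EE\sup\dist(x_n,O)^2\to0$, and
\[\lim_{h\to0}\limsup_n\EE\osc(x_n,h)^2=0.\]
\item[(A2)] For each $w\in\cD$ there are $e_n(h)\ge0$, with $\lim_{h\to0}\limsup_ne_n(h)=0$, such that
\[
\EE\Big[\ind_G\int_s^{s+h}\ip{x_n-w}{dK_n-\beta(w)\,dt}\Big]\ge-h\,e_n(h)\qquad\text{for all }s\le\tau-h,\ G\in\cF_s .
\]
\end{itemize}
\end{definition}

Lemma~\ref{lem:mid} states that two sequences following the same $\beta$ satisfy
\begin{equation}\label{eq:mid}
\liminf_n\EE\int_0^\tau\ip{x_n-x_n'}{dK_n-dK_n'}\ge0 .
\end{equation}
The next lemma supplies such sequences. The projection $\Pi$ allows part of the slow variable to stay fixed, which is needed in the induction.

\begin{lemma}\label{lem:motion}
Let $\Pi$ be an orthogonal projection of $E_0$. For each $n$, consider a motion on $[0,\tau]$ started at a fixed point $(x^0,y^0)$ with $x^0\in O$, such that
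\[
dx=\Pi(-a_0\,dt+b_0\,dt+\Sigma_0\,dW),\qquad|\Sigma|\le C,\qquad|b|\le C(1+|x|+|y|_n).
\]
\begin{itemize}
\item[(i)] The pairs $(x,\int_0^\cdot a_0\,dt)$ satisfy {\rm(A1)}, and $\EE\sup|y|_n^2\to0$.
\item[(ii)] If $\cC(w,\varsigma)=\{\xi\}$, then there are $e_n(h)$ as in {\rm(A2)} such that, for all $s\le\tau-h$ and $G\in\cF_s$,
\[
\EE\Big[\ind_G\int_s^{s+h}\Big(\ip{x-w}{a_0-\xi}+\tfrac12|\Sigma_\perp-\varsigma|^2\Big)dt\Big]\ge-h\,e_n(h).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The process $x$ stays in $\Lambda=x^0+\operatorname{ran}\Pi$. For $\bar z=(\bar x,\bar y)\in\cU$ with $\bar x\in\Lambda$, put $\Theta=\frac12(|x-\bar x|^2+|y-\bar y|_n^2)$. By It\^o's formula and \eqref{eq:int},
\begin{equation}\label{eq:energy}
d\Theta+(U_n(z)+\rho|a|)\,dt\le C(1+\Theta)\,dt+dM,\qquad d\langle M\rangle\le C\Theta\,dt .
\end{equation}
The Burkholder--Davis--Gundy and Gr\"onwall inequalities bound all moments of $\sup\Theta$, $\int U_n(z)\,dt$ and $\int|a|\,dt$, uniformly in $n$. They also give $\EE|M_t-M_s|^4\le C|t-s|^2$. By Kolmogorov's criterion, $\osc(M,h)\to0$ in probability as $h\to0$, uniformly in $n$.

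Fix $\delta>0$. Call a time \emph{good} if $|y|_n\le\delta$ and $\dist(x,O\cap\Lambda)\le\delta$ at that time. We claim that the expected measure of the set of bad times tends to $0$. By (P2), $\EE\int|z|\,dt$ is bounded, so the times at which $|z|>R$ contribute at most $C/R$. If $|z|\le R$, then $|y|_n\le\delta$ for large $n$. Finally, $\overline O\cap\Lambda=\overline{O\cap\Lambda}$ because $\Lambda$ meets the open convex set $O$. Hence the compact set
\[
\{z:\ |z|\le R,\ x\in\Lambda,\ \dist(x,O\cap\Lambda)\ge\delta\}
\]
is disjoint from $\overline\cU$, and $U_n\to+\infty$ uniformly on it. The bound on $\EE\int U_n(z)\,dt$ proves the claim.

Now fix $R$. Choose finitely many points $\bar z^i$ as above such that every $x$ with $|x|\le R$ and $\dist(x,O\cap\Lambda)\le\delta$ is within $2\delta$ of some $\bar x^i$. Suppose that $\sup|x|\le R$ and that the bad times have measure less than $h$. Time $0$ is good for large $n$. So for each $s$ there is a good time $s'\in[(s-h)^+,s]$, and then $\Theta^i(s')\le4\delta^2$ for some $i$.

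Outside an event whose probability tends to $0$ with $h$, uniformly in $n$, \eqref{eq:energy} shows that no $\Theta^i$ increases by more than $\delta^2$ in a time $2h$. Then $\Theta^i\le5\delta^2$ on $[s,(s+h)\wedge\tau]$. Since $s$ is arbitrary, $\osc(x,h)$, $\sup\dist(x,O)$ and $\sup|y|_n$ are all at most $8\delta$. Letting $n\to\infty$, $h\to0$ and $R\to\infty$, in this order, gives the required limits in probability. The moment bounds give them in $L^2$.

(ii) Start a motion frozen at $(w,\varsigma)$ at time $s$. It is independent of $\cF_s$. Replacing $x(t)$ by $x(s)$ and using Lemma~\ref{lem:frozen}, we get
\[
\Big|\EE\Big[\ind_G\int_s^{s+h}\ip{\bar a_0-\xi}{x-w}\,dt\Big]\Big|\le Ch\,|B_n^h(w,\varsigma)-\xi|+C(h+\ell_1^2)\,\|\osc(x,h)\|_{L^2(\Omega)} .
\]
Combine this with \eqref{eq:compare}. For fixed $h$, $B_n^h(w,\varsigma)\to\xi$. The terms of \eqref{eq:compare} that contain $|y-\bar y|_n$ tend to $0$ uniformly in $s$, by (i) and Lemma~\ref{lem:frozen}. The oscillation term is controlled by (i).
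\end{proof}

The following proposition is the main step. It compares mean forces that come from different approximations, whose time scales are unrelated.

\begin{proposition}\label{prop:key}
Suppose that $U$ has a finite approximation. If $\xi\in\cC(x,\varsigma)$ and $\xi'\in\cC(x',\varsigma')$, then
\begin{equation}\label{eq:key}
\ip{\xi-\xi'}{x-x'}\ge-\tfrac12|\varsigma-\varsigma'|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $r$, for all choices of $E_0$. If $r=0$, then $B_n^h(x)\in\partial U_n(x)$, so $\cC(x)\subset\partial U(x)$ and the claim holds.

Let $r\ge1$. After extraction, $\xi=\lim B_n^h(x,\varsigma)$ for one approximation and $\xi'=\lim {B'_n}^{h'}(x',\varsigma')$ for another. Put $\bar\varsigma=(\varsigma+\varsigma')/2$. For $\tau\ge1$, define the short-time averages
\[
g_n(w)=B_n^{\tau\ell_1^2}(w,\bar\varsigma),\qquad g_n'(w')={B'_n}^{\tau(\ell_1')^2}(w',\bar\varsigma).
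\]
The constants $C$ below may depend on $w$ and $w'$, but not on $\tau$.

\emph{Step 1: long and short averages.} Divide $[0,h]$ into intervals of length $\tau\ell_1^2$ and one shorter interval. On each of them, use \eqref{eq:compare} to compare the motion frozen at $(x,\varsigma)$ with a newly started motion frozen at $(w,\bar\varsigma)$. By Lemma~\ref{lem:frozen}, each restart costs at most $C\ell_1^2$, and the integral of the restarted force over the shorter interval tends to $0$. Summing and dividing by $h$, we obtain
\begin{equation}\label{eq:s1}
\liminf_n\ip{\xi-g_n(w)}{x-w}\ge-\tfrac18|\varsigma-\varsigma'|^2-C/\tau .
\end{equation}
The same bound holds for $\ip{\xi'-g_n'(w')}{x'-w'}$.

\emph{Step 2: the two short averages.} In the motion that defines $g_n(w)$, take $\ell_1^2$ as the unit of time. By Brownian scaling, it becomes a process on $[0,\tau]$ with
\[
dy_1=-a_1\,dt+\bar\varsigma_1\,dW,
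\]
whose other components satisfy \eqref{eq:fast} with the scales $\ell_j/\ell_1$, $j\ge2$. Do the same for $g_n'(w')$, and drive both processes by the same Brownian motion.

Now regard $E_0\oplus E_1$ as the slow space, so that $r-1$ fast spaces remain. Both sequences are finite approximations of $U$ for this decomposition. By the induction hypothesis, the corresponding operator $\cC(\cdot,(\bar\varsigma_j)_{j\ge2})$ is monotone. By (F2), it is single-valued on a dense set. Let $\beta$ be its restriction to that set.

Apply Lemma~\ref{lem:motion}, with $\Pi$ the projection onto $E_1$. It shows that the pairs $\big((w,y_1),\int(a_0,a_1)\,dt\big)$ follow $\beta$, and so do their primed counterparts. By \eqref{eq:mid},
\[
\liminf_n\Big(\tau\ip{g_n(w)-g_n'(w')}{w-w'}+\EE\int_0^\tau\ip{a_1-a_1'}{y_1-y_1'}\,dt\Big)\ge0 .
\]
The noise cancels in $y_1-y_1'$, so the integral is at most $\frac12|y_1(0)-y_1'(0)|^2$. Thus
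\begin{equation}\label{eq:s2}
\liminf_n\ip{g_n(w)-g_n'(w')}{w-w'}\ge-C/\tau .
\end{equation}

\emph{Step 3: four points on a line.} For $\theta\in\,]0,1[$, choose $w,w'$ on the segment $[x,x']$ such that
\[
x-w=w'-x'=\tfrac{1-\theta}2(x-x'),\qquad w-w'=\theta(x-x').
\]
Multiply \eqref{eq:s1} and its primed version by $2/(1-\theta)$, multiply \eqref{eq:s2} by $1/\theta$, and add. The terms $g_n$ and $g_n'$ cancel, and
\[
\ip{\xi-\xi'}{x-x'}\ge-\frac{|\varsigma-\varsigma'|^2}{2(1-\theta)}-\frac{C_\theta}\tau .
\]
Let $\tau\to\infty$ and then $\theta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take the subsequence and the profile $U$ given by Proposition~\ref{prop:profile}. Fix $\tau$, $b$ and an initial point in $O=\ri\cS$.

\emph{Reduction to a finite approximation.} For each $n$, replace $F$ in \eqref{SDI} and \eqref{eq:Un} by a Moreau envelope. If its parameter is small enough, the solution changes by at most $1/n$ in $L^2(\Omega;C([0,\tau]))$. The envelopes increase to $F$, so a diagonal choice on a countable dense set preserves (P1), by (F1). The proof of (P2) used only that $U_n$ vanishes on $\cS\times\{0\}$ and exceeds $1$ on a compact sphere. Both properties hold for small parameters. We may therefore assume that $U_n$ is finite and smooth.

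\emph{The operator.} Put $k=L_0^2/2$. By Proposition~\ref{prop:key}, the operator $w\mapsto\cC(w,\sigma_\perp(w))+kw$ is monotone on $O$. Let $A$ be its extension given by (F2), and set $B=A-kI$. Let $\beta$ be the restriction of $A$ to the dense subset of $O$ on which it is single-valued. Then \eqref{EFF} reads
\[
dY=-dK+(kY+Pb(Y))\,dt+P\sigma(Y)\,dW,\qquad dK\in A(Y)\,dt .
\]
It is well posed, and the constant sequence $(Y,K)$ follows $\beta$.

\emph{Convergence.} Write the solution of \eqref{SDI} as $X_n=x_n+R_n\sum_j\ell_jy_j$, with $x_n=PX_n$. Then $(x_n,y)$ is a motion as in Lemma~\ref{lem:motion}, with $\Pi=I$ and $\Sigma_\perp=R_n^*\sigma_\perp(X_n)$. Moreover $|X_n-x_n|=|y|_n$, so
\[
\tfrac12|\Sigma_\perp-\sigma_\perp(w)|^2\le k|x_n-w|^2+k|y|_n^2+C|R_n-I| .
\]
Set $K_n=\int_0^\cdot(a_0+kx_n)\,dt$. By this inequality and Lemma~\ref{lem:motion}, $(x_n,K_n)$ follows $\beta$ on each $[0,t]$, $t\le\tau$. It\^o's formula gives
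\[
\EE|x_n(t)-Y(t)|^2\le-2\,\EE\int_0^t\ip{x_n-Y}{dK_n-dK}+C\int_0^t\EE\big(|x_n-Y|^2+|y|_n^2\big)ds .
\]
By \eqref{eq:mid} and Fatou's lemma, the bounded function $f(t)=\limsup_n\EE|x_n(t)-Y(t)|^2$ satisfies $f(t)\le C\int_0^tf$. Hence $f=0$. Together with (A1) and $\EE\sup|y|_n^2\to0$, this gives $\EE\sup|X_n-Y|^2\to0$. Estimate \eqref{eq:stab} extends the convergence from initial points in $\ri\cS$ to \eqref{eq:conv}. This proves (i).

The operator $B$ is determined by $U$, the decomposition and $\sigma_\perp$. For semialgebraic $F$, these are the same for all sequences $\eta_n\to0$. This proves (ii).\qed

\section{Structure of the effective operator}\label{sec:barrier}

In this section $\sigma$ is constant, unless stated otherwise. We can take $L_0=0$, so $B$ is maximal monotone. We write $\sigma_j$ for the component of $\sigma$ in $E_j$.

\subsection{The barrier inequality}

Recall that $F$ satisfies a H\"olderian error bound of exponent $p\ge1$ if $F\ge c\dist(\cdot,\cS)^p$ on some sublevel set $\{F\le\eta_0\}$, $\eta_0>0$.

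\begin{theorem}\label{thm:barrier}
Let $F$ be semialgebraic and satisfy \eqref{H0}, and let $\sigma$ be constant. With the exponents of Proposition~\ref{prop:profile}, put
\[
\nu=\frac12\sum_{j=1}^r(1-q_j)|\sigma_j|^2 .
\]
Then, for all $\xi\in B(x)$, $\xi'\in B(x')$ and $\theta>0$,
\begin{equation}\label{eq:bar}
\theta\ip\xi{x'-x}+\theta^{-1}\ip{\xi'}{x-x'}\le\nu\,(\theta+\theta^{-1}-2).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $\ip\xi{x'-x}\le\nu$ for all $\xi\in B(x)$ and $x'\in\cS$;
\item[(ii)] $\ip{B(x)}e^2\le\nu\ip{\nabla B(x)e}e$ for all $e\in E_0$, at each $x\in\ri\cS$ where $B$ is differentiable;
\item[(iii)] under an error bound of exponent $p$, $\nu\le\frac12(1-\frac1p)|\sigma_\perp|^2$. If $p=1$, then $B$ is the normal cone of $\cS$ in $\aff\cS$, for every $\sigma$ satisfying \eqref{H}.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\cC$ depends only on the profile, we may choose the approximation. Take any scales satisfying (P3), and
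\[
U_n(x,y)=\inf_{u\in N}\Big\{U(x,u)+n\sum_j|y_j-u_j|^{1/q_j}\Big\}.
\]
These functions are convex, finite for $x\in\cS$, satisfy (P2) and increase to $U$. They also satisfy \eqref{eq:hom}. For $a\in\partial U_n(x,y)$ we thus have $\ip{a_\perp}{D_sy-y}\le(s-1)U_n(x,y)$ for all $s>0$, with equality at $s=1$. Differentiation gives Euler's identity
\begin{equation}\label{eq:euler}
U_n(x,y)=\sum_jq_j\ip{a_j}{y_j}.
\end{equation}

First let $\cC(x,\sigma_\perp)=\{\xi\}$ and $\cC(x',\sigma_\perp)=\{\xi'\}$. Let $(y,a)$ be frozen at $(x,\sigma_\perp)$ with scales $\ell_j$. Let $(y',a')$ be frozen at $(x',\sigma_\perp)$ with scales $\theta^{1-q_j}\ell_j$ and the same $W$. Put
\[
\tilde y_j=\theta^{1-q_j}y_j',\qquad\hat z=(x',\tilde y/\theta),\qquad\hat a_0=\theta^{-1}a_0',\qquad\hat a_j=\theta^{q_j-1}a_j' .
\]
By homogeneity, $\hat a\in\partial U_n(\hat z)$. Also $\ell_j^2\,d\tilde y_j=-\hat a_j\,dt+\ell_j\sigma_j\,dW$.

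Let $z=(x,y)$. Add $\theta$ times the inequality $U_n(\hat z)\ge U_n(z)+\ip a{\hat z-z}$ to the inequality $U_n(z)\ge U_n(\hat z)+\ip{\hat a}{z-\hat z}$. By \eqref{eq:euler}, the result is
\begin{multline*}
\theta\ip{a_0}{x'-x}+\theta^{-1}\ip{a_0'}{x-x'}\le\ip{a_\perp-\hat a_\perp}{y-\tilde y}\\
+\sum_j(1-q_j)\Big[(\theta-1)\ip{a_j}{y_j}+(\theta^{-1}-1)\ip{\hat a_j}{\tilde y_j}\Big].
\end{multline*}
Integrate over $[0,1]$, take expectations and let $n\to\infty$. By It\^o's formula and Lemma~\ref{lem:frozen}, the first term on the right contributes $0$, while $\ip{a_j}{y_j}$ and $\ip{\hat a_j}{\tilde y_j}$ each contribute $\frac12|\sigma_j|^2$. This proves \eqref{eq:bar} on a dense subset of $O$. The inequality is preserved by graph limits, by convex combinations of values and by the addition of normal vectors. By (F2), it holds on the whole graph of $B$.

For (i), divide by $\theta$, let $\theta\to\infty$, and use that $\dom B$ is dense in $\cS$. For (ii), take $x'=x+se$ and $\theta=1+\alpha s$, and let $s\to0$. This gives $2\alpha\ip{B(x)}e-\ip{\nabla B(x)e}e\le\nu\alpha^2$ for every real $\alpha$, which implies (ii).

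For (iii), the error bound puts $C_\eta$ in a ball of radius $C\eta^{1/p}$, so $q_j\ge1/p$. If $p=1$, then (i) shows that $\cC(x,\varsigma)=\{0\}$ for every $x\in O$ and every $\varsigma$. The last assertion follows from (F2).
\end{proof}

For $B=\nabla\varphi$, inequality (ii) is the one that defines the parameter $\nu$ of a barrier $\varphi$ in \cite{NN}. We do not claim the third-order self-concordance condition, nor that $B$ is unbounded near the boundary of $\cS$.

\subsection{Explicit formulas}

\begin{proposition}\label{prop:formula}
Let $\sigma$ be constant, let $Q=\sigma_\perp\sigma_\perp^*$ act on $N$, and let $B$ be associated with a normal profile $U$.
\begin{itemize}
\item[(i)] If $Q=I$, then $B=\partial\varphi$, where $\varphi(x)=-\frac12\log\int_Ne^{-2U(x,y)}dy$. If $F$ is also semialgebraic, then $e^{-2\varphi}$ is proportional on $\ri\cS$ to
\begin{equation}\label{eq:v}
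v(x)=\lim_{\eta\to0}\eta^{-\lambda}\vol\{y\in N:F(x+y)\le\eta\},\qquad\lambda=\sum_jq_j\dim E_j .
\end{equation}
\item[(ii)] Let $r=1$ and $U(x,y)=\frac12\ip{H(x)y}y$ for $x\in\ri\cS$, with $H$ positive definite and $C^1$. Then, on $\ri\cS$ and in orthonormal coordinates,
\[
B_i(x)=\tfrac12\tr\big(\partial_iH(x)\,\Gamma(x)\big),\qquad\text{where }H\Gamma+\Gamma H=Q .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $U_n$ be the Moreau envelope of $U$ with parameter $1/n$, and choose any scales satisfying (P3). This is a finite approximation. Define $\varphi_n$ from $U_n$ as $\varphi$ is defined from $U$. The $\varphi_n$ are convex by Pr\'ekopa's theorem \cite{Pre}, and they increase to $\varphi$. Hence $\varphi$ is lsc and convex, and $O\subset\dom\varphi\subset\cS$.

Whatever the scales, the motion frozen at $w$ has an invariant law proportional to $e^{-2U_n(w,y)}dy$. The second moments of these laws are bounded, by (P2) and $U_n\leq U$. Their mean tangential force is $\nabla\varphi_n(w)$. Applying \eqref{eq:compare} with this stationary motion gives
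\[
\ip{B_n^h(x,\sigma_\perp)-\nabla\varphi_n(w)}{x-w}\ge-C\ell_1^2/h .
\]
Therefore $\ip{B(x)-\nabla\varphi(w)}{x-w}\ge0$ for $x,w$ in a subset of $O$ of full measure. By the uniqueness in (F2), $B=\partial\varphi$.

In the semialgebraic case, put $v(x)=\vol\{U(x,\cdot)\le1\}$ for $x\in O$. By \eqref{eq:hom}, $\vol\{U(x,\cdot)\le s\}=s^\lambda v(x)$. So $e^{-2\varphi}$ is proportional to $v$, and $\{U(x,\cdot)=1\}$ is a null set. Formula \eqref{eq:v} follows from (F1), (P2) and dominated convergence.

(ii) Take $U_n=U$. The motion frozen at $w$ is an Ornstein--Uhlenbeck process with invariant law $\mathcal N(0,\Gamma(w))$. Its mean tangential force is the stated expression, which is continuous in $w$. We conclude by the same comparison.
\end{proof}

Formula (ii) agrees with the tangential drift of the smooth theory \cite{Kat,LWA}. In case (i), the monotonicity of $B$ is the log-concavity of a marginal. If moreover $F$ is semialgebraic and $\lambda<\dim N$, then \eqref{eq:bar} expresses the concavity of $v^{1/(\dim N-\lambda)}$. Proposition~\ref{prop:key} and Theorem~\ref{thm:barrier} are thus non-reversible counterparts of the Pr\'ekopa and Brunn--Minkowski inequalities.

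\section{Tikhonov regularization: convergence in law}\label{sec:tik}

\subsection{The limit law of the trajectory}

\begin{theorem}\label{thm:tik}
Let $F$ be semialgebraic, and assume \eqref{H0} and \eqref{H}. Let $X$ solve \eqref{TA} from a point of $\overline{\dom F}$. Suppose that $\varepsilon\geq0$ is continuous and that
\begin{itemize}
\item[$(T_1)$] $1/\eta$ is Lipschitz and tends to $+\infty$;
\item[$(T_2)$] $\varepsilon(t)/\eta(t)\to\kappa\in[0,+\infty[$.
\end{itemize}
Suppose also that one of the following conditions holds:
\begin{itemize}
\item[(a)] $\kappa>L_0^2/2$, which for constant $\sigma$ means only $\kappa>0$;
\item[(b)] $|\sigma(x)^*e|\ge c|e|$ for all $x\in\cS$ and $e\in E_0$, and either $\kappa>0$ or $\cS$ is bounded.
\end{itemize}
Then \eqref{EFF} with $b(x)=-\kappa x$ has a unique invariant law $\mu_\kappa$. The law of $X(t)$ converges to $\mu_\kappa$ in the Wasserstein distance $\mathcal W_2$.
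\end{theorem}

Condition $(T_1)$ holds for $\eta(t)=ct^{-\alpha}$, $0<\alpha\le1$, $t_0>0$. These are exactly the vanishing powers for which the noise is not square-integrable. For bounded $\cS$, case (b) includes $\varepsilon\equiv0$.

\begin{proof}
\emph{Step 1: ergodicity of the limit.} Let $p_t(x,\cdot)$ be the transition law of \eqref{EFF}, and let $d_{\rm BL}$ be the bounded Lipschitz distance. We show that there is an invariant law $\mu_\kappa$ such that
\begin{equation}\label{eq:erg}
d_{\rm BL}(p_t(x,\cdot),\mu_\kappa)\le Ce^{-ct}(1+|x|^2),\qquad x\in\cS .
\end{equation}
This also gives uniqueness. In case (a), monotonicity gives $\EE|X_x^\eta(t)-X_{x'}^\eta(t)|^2\le e^{-(2\kappa-L_0^2)t}|x-x'|^2$. By Theorem~\ref{thm:main}, the same holds for $Y$. Then \eqref{eq:erg} follows from the contraction principle for $\mathcal W_2$.

In case (b) we use a coupling of the kind introduced in \cite{Wang}. Let $Y$ start at $x$. Let $Y'$ start at $x'$, with the additional drift $(Y-Y')/(1-t)$ on $[0,1[$. It\^o's formula gives $\EE|Y(t)-Y'(t)|^2\le C(1-t)^2|x-x'|^2$. By ellipticity, the additional drift equals $P\sigma(Y')u$ for a control with $\EE\int_0^1|u|^2dt\le C|x-x'|^2$.

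Apply Girsanov's theorem with the control stopped when its energy reaches a given level. Let that level tend to infinity and then let $t\to1$. Lower semicontinuity of the relative entropy gives $\operatorname{Ent}(p_1(x,\cdot)\,|\,p_1(x',\cdot))\le C|x-x'|^2$. The total variation distance between these laws is therefore at most $1-\frac12e^{-C|x-x'|^2}$.

We also have $\EE|Y_x(t)-x^\star|^2\le e^{-ct}|x-x^\star|^2+C$. This is trivial for bounded $\cS$, and it is inherited from \eqref{SDI} when $\kappa>0$. Harris' theorem \cite[Theorem 1.5]{HMS} states that such a Lyapunov bound, together with a total variation distance uniformly less than $1$ on each sublevel set, implies \eqref{eq:erg}, even in total variation.

\emph{Step 2: slow time.} By $(T_1)$, $s=\int_{t_0}^t\eta$ tends to infinity. Regard $\eta$ and $\kappa(s):=\varepsilon/\eta$ as functions of $s$. Then $\log\eta$ is Lipschitz in $s$, and $Z(s)=X(t)$ solves, for a new Brownian motion,
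\[
dZ\in-\eta(s)^{-1}\partial F(Z)\,ds-\kappa(s)Z\,ds+\sigma(Z)\,dW .
\]
Hence
\[
\tfrac12d|Z-x^\star|^2+\big(\eta^{-1}F(Z)+\kappa(s)\ip Z{Z-x^\star}\big)ds\le C\,ds+dM .
\]
For large $s$, the expression in parentheses is at least $c|Z-x^\star|-C$. This follows from $\kappa>0$, or from the linear growth of $F$ when $\cS$ is bounded. Lemma~\ref{lem:lyap} and then integration of the last display give
\begin{equation}\label{eq:slow}
\sup_s\EE|Z(s)|^4<+\infty,\qquad\sup_s\int_s^{s+1}\eta(u)^{-1}\,\EE F(Z(u))\,du<+\infty .
\end{equation}

\emph{Step 3: comparison on a long interval.} Let $s_n\to\infty$ and fix $R>0$. By \eqref{eq:slow}, there are times $s_n'\in[s_n-R-1,s_n-R]$ with $\EE F(Z(s_n'))\to0$. Let $\zeta_n$ be the projection of $Z(s_n')$ on $\cS$. Lower semicontinuity of $F$ and the moment bound give $\EE|Z(s_n')-\zeta_n|^2\to0$. Let $Y_n$ solve \eqref{EFF} from $\zeta_n$ at time $s_n'$.

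Fix $h\in\,]0,1]$, and divide $[s_n',s_n]$ into at most $1+(R+1)/h$ intervals of length at most $h$. On each of them, let $\eta^h$ be the value of $\eta$ at the left endpoint. Let $Z^h$ start from $\zeta_n$ and solve the equation of $Z$ with $(\eta^h,\kappa)$ in place of $(\eta,\kappa(\cdot))$. The subgradient inequalities give
\[
\ip{Z-Z^h}{dK-dK^h}\ge\Big(\frac1\eta-\frac1{\eta^h}\Big)\big(F(Z)-F(Z^h)\big)ds\ge-Ch\Big(\frac{F(Z)}\eta+\frac{F(Z^h)}{\eta^h}\Big)ds .
\]
The process $Z^h$ satisfies the bounds \eqref{eq:slow} on $[s_n',s_n]$, with constants depending only on $R$ and the data. By Gr\"onwall's lemma,
\[
\limsup_n\EE|Z(s_n)-Z^h(s_n)|^2\le C_Rh .
\]

On the other hand, $\EE|Z^h(s_n)-Y_n(s_n)|^2\to0$. Indeed, on each of the finitely many intervals, insert the solution of \eqref{SDI} started from the value of $Y_n$ at the left endpoint. It is close to $Y_n$ by \eqref{eq:conv} and the fourth moment bound. It is close to $Z^h$ by \eqref{eq:stab} and induction over the intervals.

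Letting $h\to0$, we get $\EE|Z(s_n)-Y_n(s_n)|^2\to0$. By \eqref{eq:erg},
\[
\limsup_nd_{\rm BL}\big(\operatorname{law}Z(s_n),\mu_\kappa\big)\le Ce^{-cR}.
\]
Let $R\to\infty$. The fourth moment bound turns weak convergence into convergence in $\mathcal W_2$.
\end{proof}

\begin{remark}
The remaining case $\varepsilon/\eta\to+\infty$, with $\varepsilon\to0$ and $(T_1)$, follows from the basic estimate of \cite{MFA}. Let $\bar x_\varepsilon$ minimize $F+\frac\varepsilon2|\cdot|^2$. That estimate shows that $f=\EE|X-x^\star|^2$ satisfies $f'\le-\varepsilon f+\varepsilon(|x^\star|^2-|\bar x_\varepsilon|^2)+C\eta$, and so $f\to0$. In contrast, in Theorem~\ref{thm:tik} we have $\mu_\kappa\ne\delta_{x^\star}$ whenever $P\sigma(x^\star)\ne0$, because a constant solution of \eqref{EFF} has zero quadratic variation.
\end{remark}

\subsection{Practical situations}

\begin{corollary}\label{cor}
Let $F$ be semialgebraic and satisfy \eqref{H0}. Let $\sigma$ be constant, and let $X,\varepsilon,\eta$ be as in Theorem~\ref{thm:tik}, with $\kappa>0$.
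\begin{itemize}
\item[(i)] If $\sigma=I$, then $\mu_\kappa$ has a density on $\cS$ proportional to $v(x)e^{-\kappa|x|^2}$. For bounded $\cS$, this also holds when $\kappa=0$.
\item[(ii)] If $P\sigma=0$, then $X(t)$ converges in $L^2$ to the unique solution $x_\kappa$ of $0\in B(x_\kappa)+\kappa Px_\kappa$. Moreover,
\[
|x_\kappa|^2-|x^\star|^2+|x_\kappa-x^\star|^2\le2\nu/\kappa .
\]
\end{itemize}
\end{corollary}

\begin{proof}
In (i), Proposition~\ref{prop:formula} shows that \eqref{EFF} is the Langevin inclusion for $\varphi+\frac\kappa2|\cdot|^2$ on $\aff\cS$. In (ii), \eqref{EFF} is deterministic and has the equilibrium $x_\kappa$, by maximal monotonicity. Theorem~\ref{thm:barrier}(i) gives $\kappa\ip{x_\kappa}{x_\kappa-x^\star}\le\nu$, which is the stated bound.
\end{proof}

The bound in (ii) has the form of the duality gap estimate along a central path. In the next example, the points $x_\kappa$ form exactly such a path.

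\begin{example}[Semidefinite constraints]\label{ex:sdp}
Let $G(x)=G_0+\sum_ix_iG_i$ be symmetric, and positive definite for some $x$. Consider the matrix-fractional function
\[
F(x,y)=\sup_u\big\{\ip uy-\tfrac12\ip{G(x)u}u\big\}.
\]
It is convex and semialgebraic, and it equals $\frac12\ip{G(x)^{-1}y}y$ where $G(x)\succ0$. Here $\cS=\{G\succeq0\}\times\{0\}$, $r=1$, $q_1=\frac12$ and $U=F$. In Proposition~\ref{prop:formula}(ii), put $Z=G^{-1}\Gamma G^{-1}$. We obtain
\[
B_i(x)=-\tfrac12\tr(G_iZ),\qquad G(x)Z+ZG(x)=Q .
\]

For $Q=I$ this is $B=-\frac14\nabla\log\det G$. If moreover $P\sigma=0$, then $x_\kappa$ minimizes $\frac12|x|^2-\frac1{4\kappa}\log\det G(x)$. The trajectory therefore converges to a point of the classical central path for the minimum norm problem. For general $Q$, the equation $GZ+ZG=Q$ is the weighted centrality condition of semidefinite programming \cite{MP}. The scalar case $G(x)=x$ gives equality in Theorem~\ref{thm:barrier}(ii).

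In general $B$ is not a gradient. Let $x=G$ range over the symmetric $2\times2$ matrices. At $G=\operatorname{diag}(g_1,g_2)\succ0$, take $A=e_1e_1^*$ and $A'=e_1e_2^*+e_2e_1^*$. Differentiating the equation for $Z$ gives
\[
\tr(A'\,dZ[A])=-\frac{2Z_{12}}{g_1+g_2},\qquad\tr(A\,dZ[A'])=-\frac{Z_{12}}{g_1}.
\]
These numbers differ when $g_1\ne g_2$ and $Q_{12}\ne0$.
\end{example}

\subsection{A convex function with no limit law}

\begin{proposition}\label{prop:counter}
There is a function $F$ on $\R^2$ satisfying \eqref{H0} for which the solution of \eqref{TA}, with $\sigma=I$ and $\varepsilon(t)=\eta(t)=t^{-1/2}$, does not converge in law.
\end{proposition}

\begin{proof}
Let $c_k=1/k!$. Let $g_k(x)=1$ for even $k$ and $g_k(x)=x$ for odd $k$. Define
\[
F(x,y)=\sum_{k\ge1}c_k\big(|y|-c_kg_k(x)\big)_+\quad\text{if }x\in[1,2],\qquad F(x,y)=+\infty\quad\text{otherwise}.
\]
Then \eqref{H0} holds and $\cS=[1,2]\times\{0\}$. Take $\eta_n=c_n^2$ and $\ell_1=c_n$. For $x\in[1,2]$,
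\[
\eta_n^{-1}F(x,c_ny)=\sum_k\frac{c_k}{c_n}\Big(|y|-\frac{c_k}{c_n}g_k(x)\Big)_+ .
\]
On bounded sets, the terms with $k<n$ eventually vanish, and the sum over $k>n$ tends to $0$. Along even and odd $n$ we thus obtain approximations of the profiles $(|y|-1)_+$ and $(|y|-x)_+$. The proof of Theorem~\ref{thm:main} applies to each of them. By Proposition~\ref{prop:formula}(i), the corresponding invariant densities on $[1,2]$ are proportional to $e^{-x^2}$ and $(2x+1)e^{-x^2}$.

Let $s_n$ be the slow time at which $\eta=\eta_n$. For each $R$, $\eta(s)/\eta_n\to1$ uniformly on $[s_n-R-1,s_n]$. The proof of Theorem~\ref{thm:tik} therefore applies along each parity, with the constant $\eta_n$ in place of $\eta^h$. Both laws are cluster points of the law of $X(t)$.
\end{proof}

\section{Conclusion, Perspectives}

When the noise variance is comparable to the Tikhonov parameter, the limit of the trajectory depends on the shape of the objective across its set of minimizers. For convex semialgebraic objectives on $\R^d$, this dependence is described by a single operator $B$. For a constant diffusion matrix, $B$ is maximal monotone and satisfies a barrier inequality. We leave three questions open:
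\begin{itemize}
\item Does Theorem~\ref{thm:main} extend to Hilbert spaces? Our proof uses interior points and finitely many scales.
\item Which monotone operators satisfying \eqref{eq:bar} arise from a convex objective?
\item Do discrete stochastic subgradient methods have a similar limit? Near a non-smooth minimum their fast dynamics need not be diffusive, so the operator may differ.
\end{itemize}

\appendix
\section{Auxiliary results}\label{app}

\begin{lemma}\label{lem:lyap}
Let $V\ge0$ be a continuous semimartingale with deterministic $V(0)$ and local martingale part $M$. Suppose that, for some $t_1\ge0$,
\[
dV\le\big(C-c\ind_{t\ge t_1}\sqrt V\big)dt+dM,\qquad d\langle M\rangle\le CV\,dt .
\]
Then, for every $p\ge1$, $\sup_t\EE V(t)^p$ is bounded in terms of $p,c,C,t_1$ and $V(0)$.
\end{lemma}

\begin{proof}
Let $f=\exp(\delta\sqrt{1+V})$. By It\^o's formula, its drift is at most
\[
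f\,\Big(\delta\,\frac{C-c\ind_{t\ge t_1}\sqrt V}{2\sqrt{1+V}}+\frac{C\delta^2}8\Big).
\]
For small $\delta$, this is at most $C'f$ before $t_1$ and at most $C'-c'f$ after $t_1$. Localization and Fatou's lemma give $\sup_t\EE f<+\infty$.
\end{proof}

\begin{lemma}\label{lem:mid}
If $(x_n,K_n)$ and $(x_n',K_n')$ follow the same monotone map $\beta:\cD\to E_0$, then \eqref{eq:mid} holds.
\end{lemma}

\begin{proof}
Fix $w_0\in\cD$ and $\delta\in\,]0,\frac12[$. We first construct a Borel map $\psi:\overline O\to\cD$ with finite range such that
\begin{equation}\label{eq:net}
|u-\psi(u)|\le C\delta(1+|u|^2),\qquad\ip{u-\psi(u)}{\beta(\psi(u))}\ge-C\delta(1+|u|^2),
\end{equation}
with $C$ independent of $\delta$. For $|u|>1/\delta$, take $\psi(u)=w_0$. For $|u|\le1/\delta$, the points $u_\delta=(1-\delta)u+\delta w_0$ lie in a compact subset of $O$, near which $\beta$ is bounded. A fine finite net in $\cD$ therefore provides $\psi=\psi(u)$ with $|\psi-u_\delta|(1+|\beta(\psi)|)\le\delta$. Then \eqref{eq:net} follows from
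\[
(1-\delta)(u-\psi)=u_\delta-\psi+\delta(\psi-w_0),\qquad\ip{\psi-w_0}{\beta(\psi)}\ge\ip{\psi-w_0}{\beta(w_0)} .
\]

We now omit the index $n$ and put $u=(x+x')/2$. Divide $[0,\tau]$ into intervals $[t_i,t_{i+1}[$ of equal length $h$. On each of them, let $w=\psi(\operatorname{proj}_{\overline O}u(t_i))$. We have the identity
\begin{align*}
\ip{x-x'}{dK-dK'}={}&2\ip{x-w}{dK-\beta(w)\,dt}+2\ip{x'-w}{dK'-\beta(w)\,dt}\\
&+4\ip{u-w}{\beta(w)}\,dt-2\ip{u-w}{dK+dK'} .
\end{align*}
Integrate it, take expectations, and let $n\to\infty$ and then $h\to0$.

On each interval, $w$ is $\cF_{t_i}$-measurable and takes values in a fixed finite set. By (A2), the first two terms have a non-negative lower limit. By (A1), replacing $u(t)$ with $\operatorname{proj}_{\overline O}u(t_i)$ causes an error whose supremum over $t$ tends to $0$ in $L^2$. So \eqref{eq:net}, the Cauchy--Schwarz inequality and the moment bounds in (A1) show that the last two terms have a lower limit of at least $-C\delta$. Let $\delta\to0$.
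\end{proof}

\end{document}
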